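# Limits of Finite-Dimensional Approximation for Convex Feasibility Problems in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that seek a common fixed point of finitely many nonexpansive mappings and see the mappings only through adaptively chosen finite-dimensional sections. The space $E$ is separable, infinite-dimensional and uniformly convex. We determine, within a factor of 4, the least residual that can be guaranteed from bounds on the norm of a solution and on its distance to the approximating subspaces, as their dimension grows. Without a priori information, the residuals can be made to vanish uniformly on compact sets of solutions exactly when $E$ has a relaxed form of Kalton's property (M). A weakly sequentially continuous duality mapping is sufficient for this. In $L_p(\Omega)$ and $W^{l,p}(\Omega)$, with $\Omega\subset\mathbb R^d$ open and $p\ne2$, no such method makes the residuals vanish for every solvable affine problem. Finally, let $E$ also be uniformly smooth with norm-one approximating projections, and let the solutions lie in a Banach space continuously embedded in $E$. Then a convergent method exists exactly when the embedding is compact, and in that case the regularization inertial proximal point algorithm is one.

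**Mathematics Subject Classification:** 47H09, 47J25, 46B20, 65J15

**Keywords:** Nonexpansive mappings, finite-dimensional approximation, regularization, weakly sequentially continuous duality mapping, property (M)

## 1. Introduction

Let $E$ be a real, separable, infinite-dimensional, uniformly convex Banach space, with dual $E^*$ and modulus of convexity $\delta_E$. The pairing is written $\langle x,\phi\rangle$, and $\rightharpoonup$ denotes weak convergence. We fix finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with dense union.

For a nonempty open set $\Omega\subset\mathbb R^d$, an integer $l\ge0$ and $1<p<\infty$, the Sobolev space $W^{l,p}(\Omega)$ is normed by $\|x\|^p=\sum_{|\beta|\le l}\|D^\beta x\|_p^p$. The case $l=0$ is $L_p(\Omega)$. We put
$$s=\min\{p,2\},\qquad q=\max\{p,2\}.$$

**Definition 1.1.** Let $\varphi$ be an increasing homeomorphism of $[0,\infty)$. The duality mapping with gauge $\varphi$ is
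$$j_\varphi(x)=\{\phi\in E^*:\ \langle x,\phi\rangle=\|x\|\,\|\phi\|,\ \|\phi\|=\varphi(\|x\|)\}.$$
We write $j_r$ when $\varphi(t)=t^{r-1}$, and $j=j_2$. The space has a *weakly sequentially continuous duality mapping* if some $j_\varphi$ is single-valued and $x_m\rightharpoonup x$ implies $j_\varphi(x_m)\rightharpoonup j_\varphi(x)$. Hilbert spaces and the spaces $l_p$ are examples.

**Definition 1.2.** A mapping $T:E\to E$ is *nonexpansive* if its Lipschitz constant is at most 1. We call it *elementary* if it is affine and its linear part has finite rank and norm less than 1.

**Definition 1.3.** Let $X\subset E$ and $Y\subset E^*$ be finite-dimensional subspaces. The *section* of $T$ on $(X,Y)$ is the family of numbers $\langle Tx,\phi\rangle$, where $x\in X$ and $\phi\in Y$.

**Definition 1.4.** A triple $(x,\{g_m\},\{r_m\})$ in $E$ is *admissible* if $g_m\rightharpoonup0$, $r_m\rightharpoonup0$, the sequences $\|g_m\|$, $\|r_m\|$, $\|x+g_m\|$, $\|x+r_m\|$ converge, and
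$$\lim\|x+r_m\|\le\lim\|x+g_m\|.$$
Taking the first supremum over admissible triples, we set
$$\mu_E(t)=\sup\{\lim\|r_m\|:\ \lim\|x+g_m\|\le1,\ \lim\|g_m\|\le t\},\qquad \kappa_E=\sup_{t>0}\frac{\mu_E(t)}t.$$

The function $\mu_E$ compares the fastest and the slowest growth of the norm along weakly null sequences. These two rates of growth are Milman's asymptotic moduli [11]. Kalton's property (M) [9] requires them to coincide. The condition $\kappa_E<\infty$ allows them to differ by a bounded change of scale.

The problem considered here is
$$\text{to find a point of } C=\bigcap_{i=1}^N F(T_i),\tag{1.1}$$
where $N\ge1$ is fixed, each $T_i:E\to E$ is nonexpansive, and $F(T_i)$ is its fixed point set. The *residual* of a point is $\operatorname{res}(x)=\max_i\|x-T_ix\|$. A single mapping $T$ stands for the problem with $T_1=\dots=T_N=T$.

**Definition 1.5.** A *procedure* requests sections of $T_1,\dots,T_N$ one after another, stops after finitely many requests, and returns a point of $E$. Each request, the decision to stop and the output are arbitrary functions of the answers received so far. A procedure is required to stop only on the class of problems under discussion. A *finite-dimensional method* is a sequence of procedures, and its outputs are denoted by $x_n$.

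If a procedure stops on a problem, there is a pair $(X,Y)$ such that it returns the same point for every problem with the same sections on $(X,Y)$. We say that this pair *determines* the output.

Let $P_n$ be a bounded linear projection onto $E_n$, and put $A_i=I-T_i$ and $\gamma_n(y)=\|y-P_ny\|$. Buong [6] approximated (1.1) by the regularized Galerkin equation
$$\sum_{i=1}^NP_nA_i(z_n)+\alpha_nz_n=0,\qquad z_n\in E_n.\tag{1.2}$$
Buong and Tuyen [7] combined it with the inertial proximal method of Alvarez and Attouch [1]. Starting from $v_0,v_1\in E_1$, they define $v_{n+1}\in E_n$ by
$$c_n\Big(\sum_{i=1}^NP_nA_i(v_{n+1})+\alpha_nv_{n+1}\Big)+v_{n+1}-v_n=\theta_n(v_n-v_{n-1}).\tag{1.3}$$

Both schemes are finite-dimensional methods, since step $n$ uses the sections on $(E_n,P_n^*E^*)$. So are Petrov–Galerkin schemes, and schemes that choose their parameters or subspaces from computed discrete quantities. The definition does not give a method the exact norm $\|x-T_ix\|$.

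We state the result of [7] for $\|P_n\|=1$, which makes the discrete operators accretive, and for $\theta_n=0$, the case for which its proof is written.

**Theorem 1.1** [7]. *Let $E$ be uniformly smooth, and let the $T_i$ have Lipschitz continuous Fréchet derivatives. Let $c_n$ lie between two positive constants, $\alpha_n\searrow0$, $\sum\alpha_n=\infty$ and $\alpha_n-\alpha_{n+1}=o(\alpha_n^2)$. If $C\neq\emptyset$ and*
$$\gamma_n(y)=o(\alpha_n)\quad\text{for every }y\in C,\tag{1.4}$$
*then $v_n$ converges strongly to a point of $C$.*

Early work on projection methods for accretive operators assumed a weakly continuous duality mapping [4], which excludes $L_p(\Omega)$ for $p\ne2$. Dispensing with this assumption was an aim of [7]. For the problem without discretization, the basic result of this kind is due to Reich.

**Theorem 1.2** [13]. *Let $S$ be a nonexpansive mapping of a uniformly smooth Banach space into itself, with $F(S)\neq\emptyset$. Then the solutions of $x_t=tSx_t$ converge strongly to a fixed point of $S$ as $t\to1^-$.*

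Condition (1.4) ties the parameters to the unknown solutions. It is natural to ask whether a better method could do without it, at least if one only wants small residuals.

Negative results are known for linear equations in Hilbert space. Seidman [15] showed that the least squares projection method can diverge. Bakushinskii [2] showed that ill-posed problems cannot be regularized without knowledge of the noise level. Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [3] showed that invertible systems in $l_2$ cannot all be solved from their matrix entries with a single passage to the limit. Neumann [12] classified the computational difficulty of nonexpansive fixed point problems when the values of the mapping are available to any accuracy in norm. Our lower bounds use indistinguishable inputs and a diagonal argument, as in [3, 16]. The new point is the role of the geometry of $E$.

In this paper we prove three results about all methods of Definition 1.5.

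1. Suppose a solution has norm at most $R$ and lies within $\gamma\le R$ of $E_n$. As $n\to\infty$, the best guaranteed residual is $R\mu_E(\gamma/R)$ within a factor of 4 (Theorem 2.5). In $W^{l,p}(\Omega)$ this has order $R(\gamma/R)^{s/q}$.
2. Without a priori information, the residuals can be made to vanish uniformly on compact sets of solutions if and only if $\kappa_E<\infty$. In Sobolev spaces, and in spaces isometric to their own $l_p$-sum, the uniformity can be omitted (Theorem 2.8). Thus vanishing residuals are attainable under weak continuity of a duality mapping, and are unattainable in $W^{l,p}(\Omega)$ for $p\ne2$.
3. Let $E$ be uniformly smooth, let $\|P_n\|=1$, and let the solutions lie in a Banach space continuously embedded in $E$. If any method converges on this class, then (1.4) holds throughout the class for one sequence $\alpha_n\to0$, and (1.3) converges as well (Theorem 2.11). No differentiability is needed.

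## 2. Main results

We begin with four lemmas. We shall often use the following fact. If $T$ has Lipschitz constant at most $\omega<1$ and fixed point $y$, then
$$\|x-y\|\le\|x-Tx\|/(1-\omega).\tag{2.1}$$
We also use Xu's inequalities [17]. In every $L_p$ space, with a constant $K_p$,
$$\begin{aligned}\|x+h\|^s&\le\|x\|^s+s\langle h,j_s(x)\rangle+K_p\|h\|^s,\\ \|x+h\|^q&\ge\|x\|^q+q\langle h,j_q(x)\rangle+K_p^{-1}\|h\|^q.\end{aligned}\tag{2.2}$$

When $E=W^{l,p}(\Omega)$, we translate $\Omega$ so that it contains an open ball $O$ centred at the origin. We denote by $G_0$ the space $W_0^{l,p}(O)$ with the equivalent norm $(\sum_{|\beta|=l}\|D^\beta u\|_p^p)^{1/p}$.

**Lemma 2.1.** *(i) The function $\mu_E$ is continuous and nondecreasing, $\mu_E(0)=0$, and $\mu_E(t)\ge t$ for $t\le1$.*

*(ii) If $E$ has a weakly sequentially continuous duality mapping, then $\kappa_E=1$.*

*(iii) If $E=W^{l,p}(\Omega)$ or $E=G_0$, then $\mu_E(t)/t^{s/q}$ lies between two positive constants for $0<t\le1$. In particular, $\kappa_E=\infty$ when $p\ne2$.*

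*Proof.* (i) Clearly $\mu_E$ is nondecreasing and at most 2. Taking $x=0$ and $r_m=g_m$ gives $\mu_E(t)\ge t$ for $t\le1$. By homogeneity, $D\mu_E(t/D)$ is the supremum in Definition 1.4 with the bound 1 replaced by $D$. Hence $\mu_E(t)/t$ is nonincreasing, and $\mu_E$ is continuous for $t>0$.

Consider a triple in the definition of $\mu_E(t)$ with $\rho=\lim\|r_m\|>0$, and put $a=\lim\|x+r_m\|$. Then $\|x\|\le a$ and $\rho/2\le a\le1$. Uniform convexity gives
$$\|x\|\le\liminf\|x+r_m/2\|\le a(1-\delta_E(\rho/2)).$$
Also $a\le\|x\|+t$, so
$$0<(\rho/2)\,\delta_E(\rho/2)\le a-\|x\|\le t.\tag{2.3}$$
Therefore $\mu_E(t)\to0=\mu_E(0)$ as $t\to0$.

(ii) Put $\Phi(t)=\int_0^t\varphi$. As in [8], for $u_m\rightharpoonup0$,
$$\Phi(\|x+u_m\|)-\Phi(\|u_m\|)=\int_0^1\langle x,j_\varphi(u_m+\tau x)\rangle\,d\tau\to\Phi(\|x\|).$$
So every admissible triple has $\lim\|r_m\|\le\lim\|g_m\|$.

(iii) Both spaces are isometric to subspaces of an $L_p$ space. For a triple in the definition of $\mu_E(t)$, put $b=\lim\|x+g_m\|\le1$. The linear terms in (2.2) tend to zero along weakly null sequences. Hence
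$$K_p^{-1}\lim\|r_m\|^q\le b^q-\|x\|^q\le\frac qs\,(b^s-\|x\|^s)\le\frac qsK_pt^s.$$

For the lower bound, take $x\in C_c^\infty(O)$ with $\|x\|=1/2$. Unit vectors $u_m\in C_c^\infty(m^{-1}O)$ are weakly null, and for $\tau>0$
$$\|x+\tau u_m\|^p\to\|x\|^p+\tau^p.$$

Next put $\psi=\partial_1^lx$, which is not zero, and $w_m(\xi)=m^{-l}\psi(\xi)\cos(m\xi_1-l\pi/2)$. Then $\partial_1^lw_m=\psi\cos m\xi_1+O(1/m)$, and all other derivatives of order at most $l$ are $O(1/m)$. Thus $w_m\rightharpoonup0$, $\|w_m\|$ has a positive limit, and
$$\|x+\tau w_m\|^p\to\|x\|^p+\frac{\|\psi\|_p^p}{2\pi}\int_0^{2\pi}\big(|1+\tau\cos\zeta|^p-1\big)\,d\zeta.$$
The last term has exact order $\tau^2$ as $\tau\to0$.

So one of the two sequences produces an increment of order $\tau^s$, and the other an increment of order $\tau^q$. Let $g_m$ be $ct$ times the former and $r_m$ be $c't^{s/q}$ times the latter. If first $c>0$ and then $c'>0$ are chosen small enough, this triple qualifies in the definition of $\mu_E(t)$ for all $0<t\le1$. ∎

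**Lemma 2.2.** *Let $G$ be an infinite-dimensional, uniformly convex, closed subspace of a reflexive space $\tilde G$, and let $0<b<\mu_G(t)$. There are $v\in G$, weakly null sequences $\{g_m\},\{r_m\}$ in $G$, and $f_m\rightharpoonup f$ in $\tilde G^*$ such that*
$$\langle v+g_m,f_m\rangle=1,\qquad\|f\|\,\|v\|\le\sup_m\|f_m\|\,\|v+r_m\|<1,\tag{2.4}$$
$$\sup_m\|v+g_m\|<1,\qquad\sup_m\|g_m\|<t,\qquad\inf_m\|r_m\|>b.\tag{2.5}$$

*Proof.* Take a triple $(v,\{g_m\},\{r_m\})$ in the definition of $\mu_G(t)$ with $\lim\|r_m\|>b$. After multiplying it by a number slightly less than 1, we have (2.5) for a tail of the sequences.

By (2.3), $\|v\|<\lim\|v+r_m\|$. Now multiply $r_m$ alone by a number slightly less than 1. This preserves (2.5) for a tail and gives, by convexity,
$$\limsup\|v+r_m\|<\lim\|v+g_m\|.$$
Choose $f_m$ with $\langle v+g_m,f_m\rangle=1$ and $\|f_m\|=1/\|v+g_m\|$. Discard finitely many terms and pass to a subsequence along which $f_m$ converges weakly. The bound on $\|f\|\,\|v\|$ follows from weak lower semicontinuity of the norms. ∎

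**Lemma 2.3.** *Let $T,T^m$ be continuous affine mappings of $E$ with $T^mx\rightharpoonup Tx$ for every $x$, and let $(X,Y)$ be given. There are continuous affine mappings $D_m$ with finite-dimensional ranges such that $T^m+D_m$ and $T$ have the same section on $(X,Y)$, and $D_m\to0$ uniformly on bounded sets. In particular, the Lipschitz constants of $D_m$ tend to zero.*

*Proof.* Let $P$ be a bounded projection onto $X$. Using vectors biorthogonal to a basis of $Y$, choose a bounded operator $Q$ of finite rank with $Q^*\phi=\phi$ for $\phi\in Y$. Put $D_m=Q\circ(T-T^m)\circ P$. Then the sections agree. The affine mappings $Q\circ(T-T^m)$ tend to zero in norm at every point, hence uniformly on bounded subsets of $X$. ∎

**Lemma 2.4.** *Let $Z\subset E$ be a finite-dimensional subspace, and let $R,\varepsilon>0$.*

*(i) There is a procedure that stops whenever $C$ contains a point of norm at most $R$, and whose output $x$ satisfies*
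$$\operatorname{res}(x)\le4R\,\mu_E(\operatorname{dist}(y,Z)/R)+\varepsilon\qquad(y\in C,\ \|y\|\le R).$$

*(ii) If $\kappa_E<\infty$, there is a procedure that stops whenever $C\ne\emptyset$, and whose output satisfies*
$$\operatorname{res}(x)\le4\kappa_E\operatorname{dist}(y,Z)+\varepsilon\qquad(y\in C,\ \|y\|\le R).$$

*Proof.* In case (i), let $K=\{z:\|z\|\le R\}$ and $\Psi(t)=4R\mu_E(t/R)$. In case (ii), let $K=E$ and $\Psi(t)=4\kappa_Et$. Fix a dense sequence $\{\phi_\nu\}$ in $E^*$.

We claim that for each $z\in K$ there is an integer $k=k(z)$ such that the conditions
$$\|x-z\|<\frac1k,\quad\max_{\nu\le k}|\langle h,\phi_\nu\rangle|<\frac1k,\quad\|y\|\le R,\quad\|x+h-y\|\le\|x-y\|\tag{2.6}$$
imply $\|h\|\le\Psi(\operatorname{dist}(y,Z))+\varepsilon$.

Suppose not, and let $x_m,h_m,y_m$ violate the claim for $k=m$. Then $x_m\to z$. The sequence $h_m$ is bounded, hence weakly null. Along a subsequence, $y_m\rightharpoonup y$, $\operatorname{dist}(y_m,Z)\to t\le R$, and the points of $Z$ nearest to $y_m$ converge to some $y'$.

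Since $\|y-y'\|\le t$, the weakly null sequence $g_m=y-y_m$ satisfies
$$\limsup\|g_m\|\le2t\le\Psi(t)/2.$$
Put $r_m=g_m+h_m$. By the last condition in (2.6), the triple $(z-y,\{g_m\},\{r_m\})$ is admissible along a further subsequence. In case (i) we also have $\lim\|z-y+g_m\|\le2R$. So in both cases $\lim\|r_m\|\le\Psi(t)/2$, and $\limsup\|h_m\|\le\Psi(t)$. As $\Psi$ is continuous, this is a contradiction. The claim is proved.

By separability, countably many of the open balls with centre $z\in K$ and radius $1/k(z)$ cover $K$. Enumerate all pairs consisting of one of these balls and a point $x$ in it, taken from a fixed countable dense subset of $E$. For each pair in turn, the procedure tests whether
$$|\langle T_ix-x,\phi_\nu\rangle|<1/k(z)\qquad(i\le N,\ \nu\le k(z)),$$
and it returns the first $x$ that passes.

If $C$ meets $K$, some ball of the cover contains a solution, and all points close enough to that solution pass. So the procedure stops. The estimate follows from the claim with $h=T_ix-x$. ∎

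For $0<\gamma\le R$, consider the problems (1.1) that have a solution $y$ with $\|y\|\le R$ and $\operatorname{dist}(y,E_n)\le\gamma$. Let $e_n(R,\gamma)$ be the infimum, over all procedures, of the supremum of the residual of the output over this class. It is nondecreasing in $n$.

**Theorem 2.5.** *For $0<\gamma\le R$,*
$$\tfrac14R\,\mu_E(\gamma/R)\le\lim_{n\to\infty}e_n(R,\gamma)\le4R\,\mu_E(\gamma/R).$$
*The lower bound holds already for elementary mappings.*

*Proof.* The upper bound follows from Lemma 2.4(i). For the lower bound, we may assume by scaling that $R=1$. Let $0<b<\mu_E(\gamma)$, and apply Lemma 2.2 with $G=\tilde G=E$ and $t=\gamma$. Let $n$ be so large that
$$\operatorname{dist}(v,E_n)+\sup_m\|g_m\|<\gamma.$$

The elementary mapping $Tx=\langle x,f\rangle v$ fixes 0, so it belongs to the class. Let a procedure return $z$ for $T$, and let $(X,Y)$ determine this output. Choose $\sigma=\pm1$ with $\sigma\langle z,f\rangle\ge0$, and put
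$$T^mx=\langle x,f_m\rangle(v+r_m)+\sigma(r_m-g_m).$$
By (2.4), the $T^m$ have a common Lipschitz constant less than 1, and $T^m$ fixes $-\sigma(v+g_m)$. Moreover, $T^mx\rightharpoonup Tx$.

Take $D_m$ from Lemma 2.3. By (2.1) and (2.5), for large $m$ the mapping $T^m+D_m$ is elementary and belongs to the class. The procedure returns $z$ for it too. But
$$(T^m+D_m)z-z=(Tz-z)+w_m+o(1),\qquad w_m=(\langle z,f\rangle+\sigma)r_m-\sigma g_m.$$
Here $w_m\rightharpoonup0$ and $\|w_m\|\ge b-\gamma$. For any $x$ we have $\|x\|\le\liminf\|x+w_m\|$, and therefore
$$\limsup\|x+w_m\|\ge\tfrac12\limsup\|w_m\|.$$
It follows that $e_n(1,\gamma)\ge(b-\gamma)/2$.

The same argument applies to $T=0$ and the constant mappings $T^m\equiv w_m$, where now $w_m$ is any weakly null sequence of constant norm less than $\gamma$. It gives $e_n(1,\gamma)\ge\gamma/2$. Averaging the two bounds, we get $e_n(1,\gamma)\ge b/4$. ∎

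The procedure of Lemma 2.4 is a search, and we give no bound on its cost. In $L_p(\Omega)$, equation (1.2) already attains the optimal order.

**Corollary 2.6.** *In $W^{l,p}(\Omega)$, $\lim_ne_n(R,\gamma)$ has exact order $R(\gamma/R)^{s/q}$. If $E=L_p(\Omega)$, $\|P_n\|=1$ and $\alpha_n=(\gamma/R)^s$, then on the same class of problems the solution of (1.2) satisfies*
$$\operatorname{res}(z_n)\le KR(\gamma/R)^{s/q},$$
*where $K$ depends only on $p$ and $N$.*

*Proof.* The first statement follows from Theorem 2.5 and Lemma 2.1(iii). For the second, let $R=1$, omit the index $n$, and put $S=N^{-1}\sum T_i$. Equation (1.2) reads $z=(1-\beta)PSz$, where
$$\beta=\frac{\alpha}{N+\alpha}\in\Big[\frac{\gamma^s}{N+1},\,\gamma^s\Big].$$

Let $y$ be a solution as in the definition of the class, so that $\|y-Py\|\le2\gamma$. Put $u=P(Sz-y)$ and $a=\|z-y\|\ge\|u\|$. Since $\|P\|=1$ and the norm is smooth, $j(w)$ vanishes on $\ker P$ for every $w\in E_n$. As $z-Py=(1-\beta)u-\beta Py$, the first inequality in (2.2) gives
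$$a^s\le(1-\beta)\|u\|^s+\beta+K_p(2\gamma)^s.$$
Hence $a=O(1)$ and $a^s-\|u\|^s=O(\gamma^s)$.

The vectors $h_i=T_iz-y-u$ satisfy $\|u+h_i\|\le a$, and their sum lies in $\ker P$. Summing the second inequality in (2.2), we obtain
$$\sum_i\|h_i\|^q\le NK_p(a^q-\|u\|^q)=O(\gamma^s).$$
It remains to note that $T_iz-z=h_i+(y-Py)+\beta PSz$. ∎

We now turn to methods that have no bound on the solution. The next lemma lets us place infinitely many copies of the obstruction of Lemma 2.2 inside one nonexpansive mapping. We consider two cases.

**(S1)** $E$ is isometric to $l_p(E)$ for some $1<p<\infty$. Put $G=\tilde G=E$.

**(S2)** $E=W^{l,p}(\Omega)$. Put $G=G_0$. Through its derivatives of order $l$, regard $G$ as a subspace of the $l_p$-sum $\tilde G=\bigoplus_{|\beta|=l}L_p(O)$.

**Lemma 2.7.** *In either case there are bounded linear operators $U_\lambda:G\to E$ and $V_\lambda:E\to\tilde G$, $\lambda=1,2,\dots$, with the following properties.*

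*(i) $\|V_\lambda\|\le1$ and $\|U_\lambda\|\to1$. For $u\in G$, we have $V_\lambda U_\lambda u=u$ and $U_\lambda u\rightharpoonup0$.*

*(ii) If $L$ is a linear operator of finite rank on $E$ with $\|L\|\le\omega$, then*
$$\limsup_{\lambda\to\infty}\ \sup\{\|L+U_\lambda\Lambda V_\lambda\|:\ \Lambda:\tilde G\to G\text{ linear},\ \|\Lambda\|\le\omega\}\le\omega.$$

*Proof.* In case (S1), let $U_\lambda$ be the injection into the $\lambda$-th coordinate and $V_\lambda$ the projection onto it. Let $\|x\|_\lambda$ be the norm of the coordinates with index at least $\lambda$.

In case (S2), extend the functions of $G$ by zero and put
$$(U_\lambda u)(\xi)=\lambda^{d/p-l}u(\lambda\xi),\qquad V_\lambda x=\big(\lambda^{-d/p}(D^\beta x)(\cdot/\lambda)\big)_{|\beta|=l}.$$
Let $\|x\|_\lambda$ be the Sobolev norm over $\lambda^{-1}O$. Here $\|D^\beta U_\lambda u\|_p=\lambda^{|\beta|-l}\|D^\beta u\|_p$, so $\|U_\lambda\|\to1$ by Poincaré's inequality.

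In both cases $V_\lambda U_\lambda u=u$ and $\|V_\lambda x\|\le\|x\|_\lambda$. Let $|x|_\lambda$ be the complementary seminorm, so that $|x|_\lambda^p+\|x\|_\lambda^p=\|x\|^p$. Then $|U_\lambda u|_\lambda=0$, and $|x|_\lambda$ increases to $\|x\|$. Each of these seminorms is weakly lower semicontinuous. Hence, along any subsequence,
$$x_\lambda\rightharpoonup x\quad\Longrightarrow\quad\|x\|\le\liminf|x_\lambda|_\lambda.$$
In particular, $U_\lambda u\rightharpoonup0$. This proves (i).

For (ii), let $\|x_\lambda\|\le1$ and $\|\Lambda_\lambda\|\le\omega$. Every subsequence has a further subsequence along which $x_\lambda\rightharpoonup x$ and $\|x_\lambda\|_\lambda\to c$. Then $\|x\|^p\le1-c^p$, $Lx_\lambda\to Lx$, and
$$\|Lx+U_\lambda\Lambda_\lambda V_\lambda x_\lambda\|^p\le\|Lx\|^p+\big(\|Lx\|_\lambda+\omega\|U_\lambda\|\,\|x_\lambda\|_\lambda\big)^p.$$
The right side tends to $\|Lx\|^p+\omega^pc^p\le\omega^p$. ∎

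**Theorem 2.8.** *The following statements are equivalent.*

*(a) $\kappa_E<\infty$.*

*(b) There are a constant $K$ and a finite-dimensional method such that, for every solvable problem (1.1),*
$$\operatorname{res}(x_n)\le K\operatorname{dist}(y,E_n)+1/n\qquad(y\in C,\ n\ge\|y\|).$$

*(c) There is a finite-dimensional method such that, for every compact set $H\subset E$, $\operatorname{res}(x_n)\to0$ uniformly over the problems with $C\cap H\ne\emptyset$.*

*In cases (S1) and (S2) they are also equivalent to the following.*

*(d) There is a finite-dimensional method such that $\|x_n-Tx_n\|\to0$ for every affine nonexpansive $T$ with a fixed point.*

*In particular, all four statements hold if $E$ has a weakly sequentially continuous duality mapping, and all four fail in $W^{l,p}(\Omega)$ for $l\ge0$ and $p\ne2$.*

*Proof.* Lemma 2.4(ii), with $Z=E_n$, $R=n$ and $\varepsilon=1/n$, shows that (a) implies (b) with $K=4\kappa_E$. Clearly (b) implies (c), and (c) implies (d).

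From now on let $\kappa_E=\infty$. We shall contradict (c) using $G=\tilde G=E$, and (d) using the spaces $G,\tilde G$ of (S1) or (S2). In each case $\kappa_G=\infty$, by Lemma 2.1(iii) in case (S2).

Let $k\ge1$ and $\eta=2^{-k-2}$. Apply Lemma 2.2 with $b/t$ large. Then multiply the vectors by a suitable constant and divide the functionals by it. This preserves (2.4) and gives
$$\|g_m\|\le\eta,\qquad\|r_m\|\ge k+4.$$
Define affine mappings from $\tilde G$ to $G$ by
$$Bu=(1+\langle u-v,f\rangle)\,v,\qquad B_mu=(1+\langle u-v,f_m\rangle)(v+r_m)-g_m.$$
By (2.4), they have a common Lipschitz constant $\omega<1$, and
$$B_mu\rightharpoonup Bu,\qquad Bv=v,\qquad B_m(-g_m)=-g_m,\qquad B_mv-v=r_m-g_m.\tag{2.7}$$

*Statement (c) fails.* Suppose a method satisfies (c). By (2.1), its outputs for $B$ converge to $v$. Choose $n_k\ge k$ such that the output $z=x_{n_k}$ satisfies $\|z-v\|<1$. Apply Lemma 2.3 to a pair that determines this output.

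For large $m$, the mapping $S_k=B_m+D_m$ is elementary, its fixed point $y_k$ satisfies $\|y_k\|\le2\eta$, and $\|S_kv-v\|>k+2$. The $n_k$-th output for $S_k$ is again $z$, and $\|S_kz-z\|>k$. This contradicts (c) for $H=\{0,y_1,y_2,\dots\}$.

*Statement (d) fails in cases (S1) and (S2).* Suppose the residuals of a method tend to zero for every elementary mapping. We construct elementary mappings $S_k$ with fixed points $y_k$, increasing pairs $(X_k,Y_k)$, and integers $n_1<n_2<\cdots$ such that, for $k\ge1$:

- **(A)** $\|y_k-y_{k-1}\|\le2^{-k}$, and $S_k$ has the same section as $S_{k-1}$ on $(X_{k-1},Y_{k-1})$.
- **(B)** For every nonexpansive mapping with the same section as $S_k$ on $(X_k,Y_k)$, the $n_k$-th output has residual greater than $k$.

Start with $S_0=0$, $n_0=0$ and the zero subspaces. At stage $k$, write $y=y_{k-1}$ and $S_{k-1}x=y+L(x-y)$. Take $B,B_m$ as above, and increase $\omega<1$ so that $\|L\|\le\omega$. Fix $\omega<\omega_1<\omega_2<1$, and put $\varepsilon=(1-\omega_2)\eta$.

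First we insert the limit mapping $B$. As $\lambda\to\infty$, the vectors $U_\lambda BV_\lambda(x-y)$ are bounded multiples of $U_\lambda v$, so they tend weakly to zero. Lemma 2.3 therefore gives corrections $D_\lambda$ for which
$$Tx=S_{k-1}x+U_\lambda BV_\lambda(x-y)+D_\lambda x$$
has the same section as $S_{k-1}$ on $(X_{k-1},Y_{k-1})$. Define $T^m$ by the same formula, with $B_m$ in place of $B$ and the same $D_\lambda$. The points
$$w=y+U_\lambda v,\qquad w_m=y-U_\lambda g_m$$
lie in a bounded set $\mathcal B$ that does not depend on $\lambda$ or $m$.

By Lemma 2.7, we can fix $\lambda$ so large that $\|U_\lambda\|\le2$, that $T$ and all $T^m$ have Lipschitz constant at most $\omega_1$, and that
$$\|LU_\lambda v\|+\sup_{x\in\mathcal B}\|D_\lambda x\|<\varepsilon.$$
The mapping $T$ is elementary, and $Tw-w=LU_\lambda v+D_\lambda w$. By (2.1), its fixed point is within $\eta$ of $w$, and the outputs for $T$ converge to that fixed point. Choose $n_k>n_{k-1}$ such that the output $z=x_{n_k}$ satisfies $\|z-w\|<1$. Let $(X,Y)$ contain $(X_{k-1},Y_{k-1})$ and determine this output.

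Next we replace $B$ by $B_m$. Since $T^mx\rightharpoonup Tx$, Lemma 2.3 gives corrections $D'_m$ such that $T^m+D'_m$ has the same section as $T$ on $(X,Y)$. By (2.7),
$$\begin{aligned}T^mw_m-w_m&=-LU_\lambda g_m+D_\lambda w_m,\\ T^mw-w&=U_\lambda(r_m-g_m)+LU_\lambda v+D_\lambda w.\end{aligned}$$
Here $LU_\lambda g_m\to0$ as $m\to\infty$, and $\|U_\lambda u\|\ge\|V_\lambda U_\lambda u\|=\|u\|$. So for a large $m$, the elementary mapping $S_k=T^m+D'_m$ has Lipschitz constant at most $\omega_2$ and satisfies
$$\|S_kw_m-w_m\|<\varepsilon,\qquad\|S_kw-w\|>k+2.$$

The first inequality and (2.1) give $\|y_k-y\|\le\eta+2\eta\le2^{-k}$, so (A) holds. The second gives $\|S_kz-z\|>k$. Form $X_k$ by adjoining $z$ to $X$. Form $Y_k$ by adjoining to $Y$ a norm-one functional $\phi$ with $\langle S_kz-z,\phi\rangle>k$. Then (B) holds, and the induction is complete.

By (A), $y_k$ converges to a point $y_*$ with $\|y_*\|\le1$. For each $x$ the sequence $S_kx$ is bounded. Let $S_*x$ be its weak limit along a fixed free ultrafilter. Then $S_*$ is affine and nonexpansive. It fixes $y_*$, because $\|S_ky_*-y_*\|\le2\|y_k-y_*\|$.

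By (A), $S_*$ has the same section as $S_k$ on $(X_k,Y_k)$ for every $k$. By (B), the outputs for $S_*$ satisfy
$$\|x_{n_k}-S_*x_{n_k}\|>k\qquad(k\ge1).$$
Thus (d) fails. The last assertion of the theorem follows from Lemma 2.1. ∎

It remains to ask when the approximations themselves can converge. We use the following fact.

**Lemma 2.9** [14]. *Let $\sigma_n\ge0$, $b_n\in(0,1)$, $\sum b_n=\infty$ and $\sigma_{n+1}\le(1-b_n)\sigma_n+b_n\tau_n$. Suppose that $\limsup_k\tau_{n_k}\le0$ for every subsequence with $\liminf_k(\sigma_{n_k+1}-\sigma_{n_k})\ge0$. Then $\sigma_n\to0$.*

**Theorem 2.10.** *Let $E$ be uniformly smooth, $\|P_n\|=1$ and $C\ne\emptyset$. Assume that*

*(i) $c_n$ lies between two positive constants;*

*(ii) $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0\le\theta_n=o(\alpha_n)$;*

*(iii) condition (1.4) holds.*

*Then the sequence defined by (1.3) converges strongly to a point of $C$.*

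*Proof.* Put $S=N^{-1}\sum T_i$. By strict convexity, $F(S)=C$ [5]. Let $y=\lim x_t$ be the point given by Theorem 1.2. For every $w$, pairing $x_t-w=t(Sx_t-w)-(1-t)w$ with $j(x_t-w)$ gives
$$(1-t)\langle x_t,j(x_t-w)\rangle\le\|Sw-w\|\,\|x_t-w\|.$$
Since $j$ is uniformly continuous on bounded sets, it follows that
$$\limsup\langle y,j(y-w_n)\rangle\le0\quad\text{if }\{w_n\}\text{ is bounded and }w_n-Sw_n\to0.\tag{2.8}$$

Equation (1.3) can be written as
$$(1+c_n\alpha_n+Nc_n)v_{n+1}=Nc_nP_nSv_{n+1}+v_n+\theta_n(v_n-v_{n-1}).\tag{2.9}$$
It has a unique solution in $E_n$ by the contraction principle. Put $a_n=\|v_n-y\|$ and $\eta_n=Nc_n\gamma_n(y)+\theta_n(a_n+a_{n-1})$. We have $\|P_nSv_{n+1}-y\|\le a_{n+1}+\gamma_n(y)$. Subtract $(1+c_n\alpha_n+Nc_n)y$ from (2.9) and pair with $j(v_{n+1}-y)$ to obtain
$$(1+c_n\alpha_n)a_{n+1}^2\le(a_n+\eta_n)a_{n+1}+c_n\alpha_n\langle y,j(y-v_{n+1})\rangle.\tag{2.10}$$

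For large $n$ we have $N\gamma_n(y)\le\alpha_n$ and $\theta_n\le c_n\alpha_n/4$. Then (2.10) gives
$$a_{n+1}\le\max\{a_n,\,a_{n-1},\,2\|y\|+2\}.$$
So $\{v_n\}$ is bounded and $\eta_n=o(\alpha_n)$. Using $2a_na_{n+1}\le a_n^2+a_{n+1}^2$ in (2.10), we get $a_{n+1}^2\le(1-b_n)a_n^2+b_n\tau_n$, where
$$b_n=\frac{2c_n\alpha_n}{1+2c_n\alpha_n},\qquad\tau_n=\langle y,j(y-v_{n+1})\rangle+o(1).$$

Consider a subsequence along which $\liminf(a_{n+1}^2-a_n^2)\ge0$. By (2.8) and Lemma 2.9, it suffices to show that $v_{n+1}-Sv_{n+1}\to0$ along it. We may assume that $a_{n+1}\to r$ along it, so that $\limsup a_n\le r$.

By (2.9), $v_{n+1}$ is, up to $o(1)$, a convex combination of $P_nSv_{n+1}$ and $v_n$, with weights bounded away from zero. Uniform convexity gives $P_nSv_{n+1}-v_n\to0$, and hence $v_{n+1}-P_nSv_{n+1}\to0$.

Put $u_n=Sv_{n+1}-y$. Then $\limsup\|u_n\|\le r$ and $\|P_nu_n\|\to r$, while $\|(u_n+P_nu_n)/2\|\ge\|P_nu_n\|$. Uniform convexity now gives $u_n-P_nu_n\to0$. Therefore $v_{n+1}-Sv_{n+1}\to0$. ∎

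**Theorem 2.11.** *Let $E$ be uniformly smooth and $\|P_n\|=1$. Let $M$ be a Banach space continuously embedded in $E$, and consider the problems (1.1) with $\emptyset\ne C\subset M$. The following statements are equivalent.*

*(a) Some finite-dimensional method converges weakly to a point of $C$ for each of these problems.*

*(b) The embedding of $M$ in $E$ is compact.*

*(c) There is a positive sequence $\alpha_n\to0$ with $\gamma_n(y)=o(\alpha_n)$ for every $y\in M$.*

*(d) For one choice of its parameters, algorithm (1.3) converges strongly to a point of $C$ for each of these problems.*

*Proof.* If (b) holds, then $\varepsilon_n=\sup_{\|y\|_M\le1}\gamma_n(y)\to0$, and (c) holds with $\alpha_n=\sqrt{\varepsilon_n}+1/n$. If (c) holds, replace $\alpha_n$ by $\alpha_n+1/n$, and take $c_n=1$ and $\theta_n=\alpha_n^2$. Theorem 2.10 then gives (d). Clearly (d) implies (a).

Suppose that (a) holds and the embedding is not compact. Write $Y^\perp$ for the annihilator in $E$ of $Y\subset E^*$. There is $c>0$ such that, for every finite-dimensional $Y$, some $g\in M\cap Y^\perp$ has $\|g\|=1$ and $\|g\|_M\le c$.

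Indeed, otherwise for every $\varepsilon>0$ we would have $\|\cdot\|\le\varepsilon\|\cdot\|_M$ on a closed subspace $M_\varepsilon$ of finite codimension in $M$. Any sequence in the unit ball of $M$ has a subsequence that converges in $M/M_\varepsilon$. The mutual distances in $E$ along this subsequence are eventually less than $3\varepsilon$. So the ball would be totally bounded in $E$.

Fix $e\in M$ with $\|e\|=1$, and $\phi_0\in E^*$ with $\langle e,\phi_0\rangle=1$. Put $t_k=2^{-k}$, $\epsilon_k=t_k\delta_E(t_k/3)/8$, and
$$(a_k(0),a_k(1))=\begin{cases}(0,\,1-\epsilon_k),&k\text{ even},\\(\epsilon_k,\,1),&k\text{ odd}.\end{cases}$$
We construct points $y_k\in M$ with $\langle y_k,\phi_0\rangle=0$, and functions $h_k:E\to[0,1]$ with Lipschitz constants less than 1, such that
$$h_k(y_k+\sigma e)=a_k(\sigma)\qquad(\sigma=0,1).\tag{2.11}$$
Recall that a $[0,1]$-valued Lipschitz function on a subset of $E$ extends to $E$, with values in $[0,1]$ and the same constant [10]. This allows us to start with $y_1=0$.

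Given $y_k$ and $h_k$, consider the strict contraction $S_kx=y_k+h_k(x)e$. Its fixed point is $y_k$ for even $k$ and $y_k+e$ for odd $k$. By (a), there is $n_k\ge k$ such that the output for $S_k$ satisfies
$$\langle x_{n_k},\phi_0\rangle<1/3\quad(k\text{ even}),\qquad\langle x_{n_k},\phi_0\rangle>2/3\quad(k\text{ odd}).\tag{2.12}$$

Let $(X_k,Y_k)$ determine this output and contain the earlier pairs, with $y_k,e\in X_k$ and $\phi_0\in Y_k$. Enlarge $Y_k$ so that every $w\in X_k$ with $\|w\|\le2$ satisfies $\langle w,\phi\rangle\ge\|w\|-\epsilon_k$ for some norm-one $\phi\in Y_k$. Choose $g_k\in M\cap Y_k^\perp$ with $\|g_k\|=t_k$ and $\|g_k\|_M\le ct_k$, and put $y_{k+1}=y_k+g_k$.

For such $w$, the number $a=\max\{\|w\|,\|w+g_k\|\}$ lies in $[t_k/2,3]$. Hence
$$\|w\|-\epsilon_k\le\|w+g_k/2\|\le a(1-\delta_E(t_k/3))\le a-4\epsilon_k,$$
and therefore
$$\|w+g_k\|\ge\|w\|+3\epsilon_k\qquad(w\in X_k,\ \|w\|\le2).\tag{2.13}$$

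Define $h_{k+1}=h_k$ on $X_k$, and $h_{k+1}(y_{k+1}+\sigma e)=a_{k+1}(\sigma)$ for $\sigma=0,1$. For $x\in X_k$ and $w=y_k+\sigma e-x$, we have
$$|h_k(x)-a_{k+1}(\sigma)|\le\min\{1,\ \|w\|+\epsilon_k\}.$$
The distance from $x$ to $y_{k+1}+\sigma e$ is $\|w+g_k\|$. It satisfies (2.13) if $\|w\|\le2$, and it is at least $3/2$ otherwise. The two new points are at distance 1, and their values differ by $1-\epsilon_{k+1}$. So $h_{k+1}$ is well defined and has Lipschitz constant less than 1. We extend it to $E$, which completes the induction.

The series $y=\sum g_k$ converges in $M$. The restrictions $h_k|_{X_k}$ define a 1-Lipschitz function on $\bigcup X_k$, which we extend to $h:E\to[0,1]$. By (2.11), $h(y)=\lim h_k(y_k)=0$. So the nonexpansive mapping $Tx=y+h(x)e$ fixes $y$, and all its fixed points lie in $M$.

Since $y-y_k\in Y_k^\perp$, the mappings $T$ and $S_k$ have the same section on $(X_k,Y_k)$. Thus the outputs for $T$ satisfy (2.12) for every $k$, and they do not converge weakly. This contradicts (a). ∎

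**Remark 1.** In Hilbert space and in $l_p$, no search is needed to obtain vanishing residuals for $N=1$. Let $P_n$ be orthogonal projections (with $p=2$) or coordinate projections, respectively. Let $z_n$ solve (1.2), let $y\in F(T)$, and put $\beta=\alpha_n/(1+\alpha_n)$ and $u=Tz_n-y$. From $\|u\|\le\|z_n-y\|$ and convexity,
$$\beta\|P_nu\|^p+\|u-P_nu\|^p\le\beta\|P_ny\|^p+\gamma_n(y)^p.$$
Since $Tz_n-z_n=(\beta P_n+I-P_n)(u+y)$, we obtain
$$\|z_n-Tz_n\|\le2\big(\gamma_n(y)^p+\alpha_n\|y\|^p\big)^{1/p}.$$
So every positive sequence $\alpha_n\to0$ works. By Theorem 2.8, no finite-dimensional method has this property in $L_p(\Omega)$ for $p\ne2$.

**Remark 2.** The lower bounds concern deterministic methods that use only sections. We do not know whether statement (d) of Theorem 2.8 implies $\kappa_E<\infty$ outside cases (S1) and (S2).
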